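# SHARP NORMAL APPROXIMATION FOR BLOCKWISE CORRELATION ESTIMATION WITH A DIVERGING NUMBER OF BLOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging sample correlations over pairs of groups gives a closed-form estimator of a blockwise correlation matrix. It is known to be asymptotically normal for a fixed number $K$ of large and strongly correlated blocks, under exponential-type tails and a bound on the dimension $p$ in terms of the sample size $n$. We determine how far this property extends. Let $\Gamma$ be the correlation matrix of the $K$ block means. Under four moments and mild nondegeneracy conditions, every linear combination of the estimated coefficients is asymptotically normal whenever $\|\Gamma\|_F^2=o(n)$. With six moments, the Wasserstein error is $O(\|\Gamma\|_F/\sqrt n)$. Gaussian examples show that both the condition and the rate are sharp. The block sizes are arbitrary, and the within-block correlations may vanish. In the latter case the estimator converges faster than $n^{-1/2}$, and the data must be centered even if their mean is known. We also obtain confidence intervals, simultaneous intervals for $K\gg n$, and versions of these results for unknown groups.

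## 1 INTRODUCTION

A correlation matrix of $p$ variables has too many entries to be estimated well from a short sample. A common remedy divides the variables into $K$ groups and lets the correlation of two variables depend only on their groups. This model has a long history in finance (Elton & Gruber, 1973; Engle & Kelly, 2012). In applications $K$ is often far from small, and the groups differ widely in size and strength. For example, Archakov & Hansen (2024) fitted 152 blocks to 3,340 stocks from about 250 daily returns.

The natural estimator averages the sample correlations over each pair of blocks. It appears as the two-stage estimator of Archakov & Hansen (2024). Anonymous (n.d.), whose work is the closest to ours, calls it the blockwise correlation matrix estimator (BCME) and proves that it is $\sqrt n$-asymptotically normal. That theorem requires a fixed $K$, block sizes proportional to $p$, a positive definite limiting covariance matrix, exponential-type tails of order $\gamma_1$, and $(\log p)^{6/\gamma_1-1}=o(n)$. The case of diverging $K$ is left open there. Other results cover particular corners of the problem. Pesaran (2004, 2015) obtained normal limits for the grand average of sample correlations under independence or weak dependence. Pinelis & Molzon (2016) gave an error bound of order $n^{-1/2}$ for a single sample correlation. Block averages of Kendall's tau were studied by Perreault et al. (2019) and van der Spek & Derumigny (2022), but these are unbiased and involve no estimated scales. Eisenach et al. (2020) placed the block structure on the covariance matrix, and Cui & Xu (2026) treated block latent variable models with a fixed number of factors. Bias is a known obstacle for plug-in functionals of large covariance matrices (Koltchinskii, 2021). To our knowledge, the point at which it invalidates normal inference for the BCME has not been identified.

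In this paper, we prove a normal approximation for an arbitrary linear combination of the block coefficients, and we show that it is sharp. Its error is governed by the Frobenius norm of the correlation matrix of the block means involved. When that matrix has bounded spectrum, the condition is $K=o(n)$, which allows $o(n^2)$ parameters. For a single coefficient there is no condition on $K$. In the setting of Anonymous (n.d.), our result replaces the tail condition by a finite fourth moment and removes the restrictions on $p$ and on the relative block sizes. It also covers weak blocks, for which the limiting covariance matrix in that paper is singular. The main difficulty is that the standard error can then be as small as $1/(p\sqrt n)$, while a termwise Taylor expansion leaves a remainder of order $1/n$. We overcome this by showing that, after centering, the dangerous part of the remainder is a degenerate $U$-statistic in the variables.

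Section 2 defines the estimator and states the normal approximation and its sharpness. Section 3 treats confidence intervals and unknown groups, and Section 4 concludes. The proofs are in the Appendix.

## 2 BLOCKWISE CORRELATION ESTIMATION WITH MANY BLOCKS

### 2.1 Notation and model

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_{\min}$ for the smallest eigenvalue. For a random variable, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, $q>0$. The Wasserstein distance to normality is $d_W(X)=\sup_f|\mathbb Ef(X)-\mathbb Ef(Z)|$, where $Z\sim\mathcal N(0,1)$ and $f$ ranges over 1-Lipschitz functions.

We observe
$$y_i=\mu+\Lambda R^{1/2}\epsilon_i\in\mathbb R^p,\qquad i=1,\dots,n,$$
where $n\ge2$, $\Lambda$ is diagonal and positive, and $R$ is a correlation matrix. The index set is partitioned into blocks $\mathbb S_1,\dots,\mathbb S_K$ of sizes $p_k\ge1$, and
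$$R_{jj'}=\rho_{kl}\qquad\text{for } j\in\mathbb S_k,\ j'\in\mathbb S_l,\ j\ne j'. \tag{1}$$
The vector $\rho$ collects the $\rho_{kl}$ with $k\le l$. If $p_k=1$, we omit $\rho_{kk}$ from this vector and read it as $0$ in formulas. Limits are taken as $n\to\infty$, and $p$, $K$, the partition, $\mu$, $\Lambda$ and $R$ may all depend on $n$.

Put $\tilde y_i=R^{1/2}\epsilon_i$, $z_{ik}=p_k^{-1}\sum_{j\in\mathbb S_k}\tilde y_{ij}$ and $w_{ik}=p_k^{-1}\sum_{j\in\mathbb S_k}\tilde y_{ij}^2$. The block means $z_{ik}$ have covariance matrix $V$ and correlation matrix $\Gamma$, where
$$V_{kl}=\rho_{kl}\ \ (k\ne l),\qquad v_k:=V_{kk}=\rho_{kk}+\frac{1-\rho_{kk}}{p_k},\qquad \Gamma_{kl}=\frac{V_{kl}}{\sqrt{v_kv_l}}.$$

### 2.2 The centered estimator

Let $\hat r_{jj'}$ be the Pearson sample correlation, with $\hat r_{jj}=1$ and with $0/0=0$ elsewhere. Define
$$\hat V_{kl}=\frac1{p_kp_l}\sum_{j\in\mathbb S_k}\sum_{j'\in\mathbb S_l}\hat r_{jj'},\qquad \hat\rho_{kl}=\hat V_{kl}\ \ (k\ne l),\qquad \hat\rho_{kk}=\frac{p_k\hat V_{kk}-1}{p_k-1}. \tag{2}$$
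Anonymous (n.d.) assumes $\mu=0$ and uses the same formula without subtracting sample means. We denote that version by $\hat\rho^{\,\mathrm{unc}}$.

The influence function of $\hat\rho$ is the vector $\psi_i$ with entries
$$\psi_{i,kl}=\omega_{kl}\Big\{z_{ik}z_{il}-\tfrac12V_{kl}(w_{ik}+w_{il})\Big\}, \tag{3}$$
where $\omega_{kl}=1$ for $k\ne l$ and $\omega_{kk}=p_k/(p_k-1)$. Let $Q=\mathrm{Cov}(\psi_1)$, with diagonal entries $s_{kl}^2$. This is the matrix that is assumed to converge in Condition (C2) of Anonymous (n.d.).

Let $a\neq0$ be a deterministic vector indexed like $\rho$, possibly depending on $n$. Let $\Gamma_a$ be the principal submatrix of $\Gamma$ formed by the blocks that occur in $a^\top\rho$, and set
$$s_a^2=a^\top Qa,\qquad T_a=\frac{\sqrt n\,a^\top(\hat\rho-\rho)}{s_a},\qquad \eta_a=\frac{\|\Gamma_a\|_F}{\sqrt n}.$$

### 2.3 Asymptotic analysis

We use three conditions, in which $\kappa\in(0,1/2]$ is a constant.

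**(A1)** The $\epsilon_{ij}$ are i.i.d. from a law that does not depend on $n$, with mean $0$, variance $1$ and $\mu^{(4)}=\mathbb E\epsilon_{11}^4<\infty$.

**(A2)** $\lambda_{\min}(R)\ge\kappa$ and $\min_kv_k\ge e^{-c_0n}$, where $c_0=1/(288\mu^{(4)})$.

**(A3)** Either $a$ has a single nonzero entry, or $\lambda_{\min}(\Gamma_a)\ge\kappa$.

Condition (A1) is the model of Anonymous (n.d.) without the tail assumption. The fourth moment already appears in the formula for $Q$. The second part of (A2) holds for large $n$, whatever $p$ is, if the within-block correlations exceed a positive constant. Since $v_k\ge\kappa/p_k$, it also holds for arbitrary within-block correlations if $\log p=o(n)$. Condition (A3) rules out collinearity among the block means being combined. We need neither an upper bound on eigenvalues nor convergence of $Q$.

**Theorem 1** *Assume Conditions (A1)–(A3). Then $s_a>0$, and the following statements hold with a constant $C$ that depends only on $\kappa$ and the law of $\epsilon_{11}$.*

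*(i) If $\|\Gamma_a\|_F^2=o(n)$, then $T_a\xrightarrow{d}\mathcal N(0,1)$.*

*(ii) If $\mathbb E\epsilon_{11}^6<\infty$ and $\|\Gamma_a\|_F^2\le n$, then*
$$d_W(T_a)\le C\,\frac{\|\Gamma_a\|_F}{\sqrt n}.$$

*(iii) For every coefficient, $C^{-1}v_kv_l\le s_{kl}^2\le Cv_kv_l$.*

For a single coefficient, $\|\Gamma_a\|_F\le2$. Hence $\hat\rho_{kl}$ is asymptotically normal for every $K$, with standard error of order $(v_kv_l/n)^{1/2}$. This order is $n^{-1/2}$ for strong blocks and $(np_kp_l)^{-1/2}$ when $\rho_{kk}=\rho_{ll}=0$. If $\lambda_{\min}(\Gamma)\ge\kappa$, all linear combinations are covered when $K=o(\sqrt n)$. If $\Gamma$ also has bounded spectrum, $K=o(n)$ suffices. The case $K=p$ concerns arbitrary linear functionals of an unstructured sample correlation matrix.

The next statement contains Theorem 1 of Anonymous (n.d.).

**Corollary 1** *Assume (A1). Let $K$ and $\rho$ be fixed, let $\min_kp_k\to\infty$ at any speed, and suppose that $Q$ converges to a positive definite matrix $\mathcal Q$. Then $\sqrt n(\hat\rho-\rho)\xrightarrow d\mathcal N(0,\mathcal Q)$. If $\mu=0$, the same holds for $\hat\rho^{\,\mathrm{unc}}$.*

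To show that Theorem 1 is sharp, take blocks of arbitrary sizes and an even divisor $d$ of $K$. Arrange the blocks in $K/d$ sectors of $d$ blocks each. In every sector, put $\beta_k=1/4$ for half of the blocks and $\beta_k=1/2$ for the others. Let every within-block correlation be $1/2$, and for $k\neq l$ let
$$\rho_{kl}=\begin{cases}\beta_k\beta_l&\text{if $k$ and $l$ lie in the same sector},\\0&\text{otherwise}.\end{cases} \tag{4}$$

**Theorem 2** *Let the data be Gaussian with correlations (4), where $K$, $d$ and the block sizes depend on $n$ arbitrarily. For large $n$, Conditions (A1)–(A3) hold for every $a$ with $\kappa=1/4$, and $\|\Gamma\|_F^2\asymp Kd$. Moreover:*

*(i) There are absolute constants $c,n_0>0$ such that, for $n\ge n_0$, some $a$ satisfies $d_W(T_a)\ge c\|\Gamma\|_F/\sqrt n$.*

*(ii) With $\Phi$ the standard normal distribution function,*
$$\sup_{a\ne0}\,\sup_x|P(T_a\le x)-\Phi(x)|\to0\quad\Longleftrightarrow\quad\|\Gamma\|_F^2=o(n).$$

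For $d=2$, the eigenvalues of $\Gamma$ lie in $[1/4,2]$ and normality breaks down exactly at $K\asymp n$. For $d=K$, all blocks share a common factor and it breaks down exactly at $K\asymp\sqrt n$.

Corollary 1 says that centering is immaterial for a fixed number of strong blocks. For weak blocks it is essential.

**Proposition 1** *Let $K=1$, $\rho_{11}=0$ and $\mu=0$. Let $\epsilon_{11}$ equal $2$ with probability $1/5$ and $-1/2$ with probability $4/5$. If $p/n^{3/2}\to\infty$, then $\sqrt n\,\hat\rho^{\,\mathrm{unc}}_{11}/s_{11}\to\infty$ in probability.*

In the same model, Theorem 1 shows that the centered statistic is asymptotically standard normal for all $2\le p\le e^{c_0n}$.

## 3 CONFIDENCE INTERVALS AND UNKNOWN GROUP MEMBERSHIPS

The scale $s_a$ is unknown, and $Q$ may have many more rows than there are observations. The grouping device of Ibragimov & Müller (2010) avoids estimating it. Fix $J\ge2$, and suppose for simplicity that $J$ divides $n$. Compute $a^\top\hat\rho$ on each of $J$ disjoint subsamples of size $n/J$, and let $\hat\varsigma$ be the sample standard deviation of these $J$ values.

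**Corollary 2** *Assume the conditions of Theorem 1(i), with $n/J$ in place of $n$ in (A2). Then $\sqrt J\,a^\top(\hat\rho-\rho)/\hat\varsigma$ converges in distribution to Student's $t$ with $J-1$ degrees of freedom.*

Under exponential-type tails, all coefficients can be covered simultaneously even if $K\gg n$. Let $\hat y_{ij}$ be the data standardized by their sample means and sample standard deviations (divisor $n-1$). Define $\hat z_{ik}$, $\hat w_{ik}$ and $\hat\psi_i$ by using $\hat y_{ij}$ and $\hat V$ in place of $\tilde y_{ij}$ and $V$. Let $\hat Q=n^{-1}\sum_i\hat\psi_i\hat\psi_i^\top$, with diagonal entries $\hat s_{kl}^2$. Let $\hat c_\alpha$ be the $(1-\alpha)$-quantile of the largest absolute coordinate of a centered Gaussian vector whose covariance is the correlation matrix of $\hat Q$.

**Theorem 3** *Assume (A1), (A2) and $\sup_{q\ge2}q^{-1/\gamma}\|\epsilon_{11}\|_q<\infty$ for some $\gamma>0$. There is $c_\gamma>0$, depending only on $\gamma$, such that if $\log K\le n^{c_\gamma}$, then for each $\alpha\in(0,1)$,*
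$$P\big(|\hat\rho_{kl}-\rho_{kl}|\le\hat c_\alpha\hat s_{kl}/\sqrt n\ \text{ for every coefficient }\rho_{kl}\big)\to1-\alpha.$$

In practice, $K$ and the memberships may also be unknown. Anonymous (n.d.) transfers asymptotic normality to estimated memberships by taking $K$ as given and assuming exact recovery. Both assumptions can be removed by combining the covariance-difference criterion of Bunea et al. (2020) with the median-of-means device (see Lugosi & Mendelson, 2019).

Let $p\ge3$. Form $J_n=\lceil24\log(pn)\rceil$ disjoint subsamples of size $\lfloor n/J_n\rfloor$, and let $\check r_{jj'}$ be the median of the subsample correlations. Given a threshold $\vartheta_n$, join $j$ and $j'$ when
$$\max_{j''\ne j,j'}|\check r_{jj''}-\check r_{j'j''}|\le\vartheta_n .$$
The estimated blocks are the connected components. Label both true and estimated blocks in the order of their smallest elements. Let $\varrho$ be the minimum of $\max_{j''\ne j,j'}|R_{jj''}-R_{j'j''}|$ over pairs $j,j'$ in different blocks, with $\varrho=\infty$ if $K=1$.

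**Corollary 3** *Assume (A1), $\sqrt{\log(pn)/n}=o(\vartheta_n)$ and $\vartheta_n\le\min(1,\varrho/2)$. Then $K$ and the partition are recovered exactly with probability tending to one. Consequently, Theorem 1(i), Theorem 3 and Corollaries 1 and 2 remain valid, under their respective conditions, when the estimated partition is used.*

In the setting of Corollary 1, $\varrho$ is bounded away from zero, so a suitable threshold exists whenever $\log p=o(n)$.

## 4 CONCLUSION AND REMARKS

The accuracy of the normal approximation for the centered BCME is determined by $\|\Gamma\|_F/\sqrt n$, for blocks of any size and for both weak and strong within-block correlation. This settles, for asymptotic normality of the BCME, the question of diverging $K$ raised by Anonymous (n.d.). When $K/n$ does not tend to zero, individual coefficients remain normal and can be covered simultaneously, whereas general linear combinations need not be normal.

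Three limitations remain. Theorem 2 concerns the BCME, and a bias-corrected estimator might tolerate more blocks. We have not optimized the exponent $c_\gamma$ in Theorem 3. Finally, our treatment of weak blocks uses the independence of the coordinates of $\epsilon_i$.

## REFERENCES

Anonymous. Inferences on covariance matrix with block-wise correlation structure. Manuscript under double-blind review, n.d.

I. Archakov and P. R. Hansen. A canonical representation of block matrices with applications to covariance and correlation matrices. *Review of Economics and Statistics*, 106:1099–1113, 2024.

F. Bunea, C. Giraud, X. Luo, M. Royer, and N. Verzelen. Model assisted variable clustering: minimax-optimal recovery and algorithms. *Annals of Statistics*, 48:111–137, 2020.

V. Chernozhukov, D. Chetverikov, and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162:47–70, 2015.

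V. Chernozhukov, D. Chetverikov, and K. Kato. Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, 45:2309–2352, 2017.

C. Cui and G. Xu. Statistical analysis of block structured latent variable models. arXiv:2608.10328, 2026.

C. Eisenach, F. Bunea, Y. Ning, and C. Dinicu. High-dimensional inference for cluster-based graphical models. *Journal of Machine Learning Research*, 21(53):1–55, 2020.

E. J. Elton and M. J. Gruber. Estimating the dependence structure of share prices: implications for portfolio selection. *Journal of Finance*, 28:1203–1232, 1973.

R. Engle and B. Kelly. Dynamic equicorrelation. *Journal of Business & Economic Statistics*, 30:212–228, 2012.

M. Fiedler. Über eine Ungleichung für positiv definite Matrizen. *Mathematische Nachrichten*, 23:197–199, 1961.

L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38:1672–1689, 2010.

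W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

H. Hotelling. New light on the correlation coefficient and its transforms. *Journal of the Royal Statistical Society B*, 15:193–232, 1953.

R. Ibragimov and U. K. Müller. t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics*, 28:453–468, 2010.

V. Koltchinskii. Asymptotically efficient estimation of smooth functionals of covariance operators. *Journal of the European Mathematical Society*, 23:765–843, 2021.

G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics*, 19:1145–1190, 2019.

S. Perreault, T. Duchesne, and J. G. Nešlehová. Detection of block-exchangeable structure in large-scale correlation matrices. *Journal of Multivariate Analysis*, 169:400–422, 2019.

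M. H. Pesaran. General diagnostic tests for cross section dependence in panels. CESifo Working Paper 1229, 2004.

M. H. Pesaran. Testing weak cross-sectional dependence in large panels. *Econometric Reviews*, 34:1089–1117, 2015.

I. Pinelis and R. Molzon. Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. *Electronic Journal of Statistics*, 10:1001–1063, 2016.

E. J. G. Pitman. Significance tests which may be applied to samples from any populations. II. The correlation coefficient test. *Supplement to the Journal of the Royal Statistical Society*, 4:225–232, 1937.

E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22:146–163, 2009.

R. van der Spek and A. Derumigny. Fast estimation of Kendall's tau and conditional Kendall's tau matrices under structural assumptions. arXiv:2204.03285, 2022.

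# APPENDIX

## A THREE TECHNICAL LEMMAS

By location and scale invariance, we take $\mu=0$ and $\Lambda=I$. Fix $q\ge2$ with $\|\epsilon_{11}\|_{2q}<\infty$; under (A1), $q=2$ is always allowed. We write $x\lesssim y$ if $x\le C(q\|\epsilon_{11}\|_{2q})^by$, where $C$ depends only on $\kappa$ and $\mu^{(4)}$, and $b$ is an absolute constant. The dependence on $q$ matters only in Appendix E.

Rio (2009) showed that martingale differences $D_j$ satisfy, for $t\ge2$,
$$\Big\|\sum_jD_j\Big\|_t^2\le(t-1)\sum_j\|D_j\|_t^2. \tag{5}$$
Let $\xi_j$ be independent. Call $H_{jj'}=H_{jj'}(\xi_j,\xi_{j'})$ *degenerate* if its conditional mean given either argument is zero. For degenerate terms,
$$\Big\|\sum_{j\ne j'}H_{jj'}\Big\|_t\le2t\Big(\sum_{j\ne j'}\|H_{jj'}\|_t^2\Big)^{1/2}. \tag{6}$$
Indeed, the sum over $j<j'$ is a martingale in $j'$, and each increment is a martingale in $j$ given $\xi_{j'}$. Apply (5) twice, and treat $j>j'$ in the same way.

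Let $I+G$ be the sample covariance matrix of $\epsilon_1,\dots,\epsilon_n$ with divisor $n-1$, so that
$$G=\frac1n\sum_i(\epsilon_i\epsilon_i^\top-I)-\frac1{n(n-1)}\sum_{i\ne i'}\epsilon_i\epsilon_{i'}^\top. \tag{7}$$

**Lemma 1** *Under (A1), for deterministic vectors $c,c'$ and a deterministic symmetric matrix $N$:*

*(i) $\|c^\top\epsilon_1\|_{2q}\lesssim|c|$ and $\|\epsilon_1^\top N\epsilon_1-\mathrm{tr}N\|_q\lesssim\|N\|_F$.*

*(ii) $\|\mathrm{tr}(NG)-n^{-1}\sum_i(\epsilon_i^\top N\epsilon_i-\mathrm{tr}N)\|_q\lesssim\|N\|_F/n$ and $\|c^\top Gc'\|_q\lesssim|c||c'|/\sqrt n$.*

*(iii) $P(c^\top Gc<-1/2)\le e^{-4c_0n}$ if $|c|=1$.*

*Proof.* For (i), apply (5) to the linear form and to the diagonal part of the quadratic form, and apply (6) to the off-diagonal part.

The sum $\sum_{i\ne i'}\epsilon_i^\top N\epsilon_{i'}$ is an off-diagonal quadratic form in the $\epsilon_{ij}$, whose coefficient matrix has Frobenius norm at most $n\|N\|_F$. Thus (6) and (7) give the first bound in (ii). The second follows from the first, (i) and (5), with $N=(cc'^\top+c'c^\top)/2$.

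For (iii), $1+c^\top Gc$ is a $U$-statistic with kernel $H=\{c^\top(\epsilon_1-\epsilon_2)\}^2/2\ge0$. We have $\mathbb EH=1$ and $\mathbb EH^2=\{\mathbb E(c^\top\epsilon_1)^4+3\}/2\le3\mu^{(4)}$. Hence $\mathbb Ee^{-tH}\le\exp(-t+3\mu^{(4)}t^2/2)$ for $t>0$. Following Hoeffding (1963), write the $U$-statistic as an average of means of $\lfloor n/2\rfloor$ independent copies of $H$. Jensen's and Markov's inequalities with $t=1/(6\mu^{(4)})$ bound the probability by $\exp\{-\lfloor n/2\rfloor/(24\mu^{(4)})\}\le e^{-4c_0n}$. ∎

We next describe $M=R^{1/2}$, using the decomposition that underlies the canonical form of Archakov & Hansen (2024). Let $e_j$ be the coordinate vectors. Put
$$m_j=Me_j,\qquad \bar m_k=\frac1{p_k\sqrt{v_k}}\sum_{j\in\mathbb S_k}m_j,\qquad \theta_k=(1-\rho_{kk})^{1/2}\le\sqrt2 .$$
Let $P_k$ be the orthogonal projection onto vectors that are supported on $\mathbb S_k$ and sum to zero. By (1), $RP_k=\theta_k^2P_k$, so $MP_k=\theta_kP_k$. It follows that, for $j\in\mathbb S_k$, $|m_j|=1$ and
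$$m_j=\theta_kP_ke_j+\sqrt{v_k}\,\bar m_k,\quad P_k\bar m_l=0,\quad\bar m_k^\top\bar m_l=\Gamma_{kl},\quad m_j^\top\bar m_l=\sqrt{v_k}\,\Gamma_{kl}. \tag{8}$$
Condition (A2) gives
$$\kappa/p_k\le v_k\le1,\qquad\text{and}\qquad1-v_k=\theta_k^2(1-p_k^{-1})\ge\kappa/2\ \text{ if }p_k\ge2. \tag{9}$$

When a vector $a$ is given, sums over $k,l$ run over the $K_a$ blocks that occur in it. Define a symmetric $K_a\times K_a$ matrix $B$ by $B_{kl}=a_{kl}\sqrt{v_kv_l}/2$ for $k<l$, and $B_{kk}=a_{kk}\omega_{kk}v_k$ if $p_k\ge2$. Put $g_k=(B\Gamma_a)_{kk}$. If $p_k=1$, choose $B_{kk}$ so that $g_k=0$. This choice is harmless, since then $\hat V_{kk}=V_{kk}$ and $z_{ik}^2=w_{ik}$. By (2) and (3),
$$a^\top(\hat\rho-\rho)=\sum_{k,l}B_{kl}\Big(\frac{\hat V_{kl}}{\sqrt{v_kv_l}}-\Gamma_{kl}\Big),\qquad a^\top\psi_i=\epsilon_i^\top N\epsilon_i, \tag{10}$$
where
$$N=\sum_{k,l}B_{kl}\bar m_k\bar m_l^\top-\sum_k\frac{g_k}{p_k}\sum_{j\in\mathbb S_k}m_jm_j^\top.$$
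By (8), $p_k^{-1}\sum_{j\in\mathbb S_k}m_jm_j^\top=v_k\bar m_k\bar m_k^\top+\theta_k^2P_k/p_k$. With $\tilde B=B-\mathrm{diag}(g_kv_k)$, we therefore have
$$\|N\|_F^2=\|\Gamma_a^{1/2}\tilde B\Gamma_a^{1/2}\|_F^2+\sum_kg_k^2\theta_k^4\,\frac{p_k-1}{p_k^2}. \tag{11}$$

**Lemma 2** *Under (A1)–(A3), $\mathrm{tr}N=0$ and, with constants depending only on $\kappa$ and $\mu^{(4)}$,*
$$s_a\asymp\|N\|_F,\qquad\|B\|_F+\|\Gamma_a^{1/2}B\|_F\le Cs_a,\qquad s_{kl}^2\asymp v_kv_l.$$

*Proof.* Let $j\in\mathbb S_k$, where block $k$ occurs in $a$. By (8),
$$e_j^\top M^{-1}Nm_j=p_k^{-1}\sum_lB_{kl}\Gamma_{kl}-g_k/p_k=0.$$
For all other $j$ this quantity is also zero. Thus $M^{-1}NM$ has zero diagonal, and $\mathrm{tr}N=0$.

Write $N=\mathrm{diag}(x)+N_o$, where $N_o$ has zero diagonal. With $\circ$ denoting the entrywise product, the last display says $\{(M\circ M^{-1})x\}_j=-e_j^\top M^{-1}N_om_j$. Fiedler's (1961) inequality states that $M\circ M^{-1}\succeq I$ for every real positive definite $M$. Hence
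$$|x|^2\le\sum_j(e_j^\top M^{-1}N_om_j)^2\le\|M^{-1}N_o\|_F^2\le\|N_o\|_F^2/\kappa.$$
Together with the variance formula
$$s_a^2=2\|N_o\|_F^2+(\mu^{(4)}-1)|x|^2, \tag{12}$$
this gives $s_a\asymp\|N\|_F$.

Next, $(\tilde B\Gamma_a)_{kk}=(1-v_k)g_k$, and $g_k=0$ if $p_k=1$. By (9) and the Cauchy–Schwarz inequality, $|g_k|\le(2/\kappa)(\tilde B\Gamma_a\tilde B)_{kk}^{1/2}$. Therefore
$$\|\Gamma_a^{1/2}B\|_F\le\|\Gamma_a^{1/2}\tilde B\|_F+|g|\le(1+2/\kappa)\|\Gamma_a^{1/2}\tilde B\|_F.$$
If $\lambda_{\min}(\Gamma_a)\ge\kappa$, then $\|\Gamma_a^{1/2}\tilde B\|_F\le\kappa^{-1/2}\|N\|_F$ by (11), and $\|B\|_F\le\kappa^{-1/2}\|\Gamma_a^{1/2}B\|_F$. This proves the second claim in that case.

In the remaining case of (A3), $a$ selects one coefficient $\rho_{kl}$ with $k\ne l$, and $|\Gamma_{kl}|>1-\kappa\ge1/2$. By (A2), the two blocks are not both singletons; say $p_k\ge2$. Then $g_k=B_{kl}\Gamma_{kl}$ and $g_l\in\{0,g_k\}$, so
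$$\sqrt2\,\|N\|_F\ge|\mathrm{tr}(\tilde B\Gamma_a)|\ge(1-v_k)|g_k|\ge\kappa|B_{kl}|/4.$$
All entries of the $2\times2$ matrix $B$ are at most $|B_{kl}|$ in modulus, so the second claim holds again.

Finally, if $a$ is the coordinate vector of $\rho_{kl}$, then $\|B\|_F\asymp\sqrt{v_kv_l}$, and $\|N\|_F\le C\|B\|_F$ by (11). The third claim now follows from the first two. ∎

The last lemma controls the effect of estimating the $p$ scales. Let $h(t)=\{\max(1+t,1/2)\}^{-1/2}-1$ for $t\in\mathbb R$. This function is $\sqrt2$-Lipschitz and satisfies $h(0)=0$, $|h|\le1$ and $|2h(t)+t|\le Ct^2$. Put
$$t_j=m_j^\top Gm_j,\qquad\delta_j=h(t_j),\qquad u_k=\frac1{p_k\sqrt{v_k}}\sum_{j\in\mathbb S_k}\delta_jm_j.$$
Here $1+t_j$ is the $j$th sample variance. The point of the lemma is that no negative power of $v_k$ appears in its bounds.

**Lemma 3** *Assume (A1) and (A2).*

*(i) For deterministic $c$, $\|u_k^\top Gc\|_{q/2}\lesssim|c|/n$.*

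*(ii) There are nonnegative random variables $X_k$, $Z_{kl}$, $Y_{kl}$ such that $|u_k^\top(I+G)u_l|\le X_kX_lZ_{kl}+Y_{kl}$ and*
$$\|X_k\|_q+\|Z_{kl}\|_q\lesssim n^{-1/2},\qquad\|Y_{kl}\|_{\max(1,q/3)}\lesssim|\Gamma_{kl}|\,n^{-1}+n^{-3/2}.$$

*Proof.* We first isolate the part of $u_k$ that has independent coefficients, then show that it produces degenerate sums, and finally collect the terms.

*Step I.* By (8) and (9), $m_j=\theta_ke_j+f_k$ for $j\in\mathbb S_k$, where
$$f_k=\sqrt{v_k}\,\bar m_k-\theta_kp_k^{-1}\sum_{j\in\mathbb S_k}e_j,\qquad|f_k|\lesssim\sqrt{v_k}.$$
Put $\delta_j^0=h(\theta_k^2G_{jj})$. Since $t_j-\theta_k^2G_{jj}=(m_j+\theta_ke_j)^\top Gf_k$, Lemma 1(ii) gives
$$\|\delta_j\|_q+\|\delta_j^0\|_q+v_k^{-1/2}\|\delta_j-\delta_j^0\|_q\lesssim n^{-1/2}.$$
Let $\phi_k=\theta_k/(p_k\sqrt{v_k})$, so that $\phi_k\lesssim p_k^{-1/2}$. Then $u_k=u_k^0+u_k^1$, where
$$u_k^0=\phi_k\sum_{j\in\mathbb S_k}\delta_j^0e_j,\qquad u_k^1=\frac1{p_k}\sum_{j\in\mathbb S_k}\Big(\frac{\delta_j-\delta_j^0}{\sqrt{v_k}}\,\theta_ke_j+\delta_j\frac{f_k}{\sqrt{v_k}}\Big).$$
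Thus $u_k^1=(2p_k)^{-1}\sum_{\nu=1}^{2p_k}\chi_{k\nu}c_{k\nu}$, with random scalars satisfying $\|\chi_{k\nu}\|_q\lesssim n^{-1/2}$ and deterministic vectors satisfying $|c_{k\nu}|\lesssim1$. Define
$$X_k^2=\frac1{p_k}\sum_{j\in\mathbb S_k}(\delta_j^0)^2+\frac1{2p_k}\sum_\nu\chi_{k\nu}^2.$$
Minkowski's inequality in $L^{q/2}$ gives $\|X_k\|_q\lesssim n^{-1/2}$.

*Step II.* Let $\xi_j=(\epsilon_{ij}-\bar\epsilon_j)_{i\le n}$ be the $j$th centered column of innovations. These vectors are independent. Moreover, $1+G_{jj}=|\xi_j|^2/(n-1)$, and $G_{jj'}=\xi_j^\top\xi_{j'}/(n-1)$ for $j\ne j'$.

We use the symmetry behind Pitman's (1937) permutation moments. Let $F_j$ be either $1$ or $\delta_j^0$. The vector $F_j\xi_j$ is a function of $\xi_j$, and its coordinates are exchangeable and sum to zero. It therefore has mean zero and second moment matrix $\mathbb E\{F_j^2(1+G_{jj})\}(I_n-n^{-1}\mathbf 1\mathbf 1^\top)$. Consequently, for $j\ne j'$, the variable $F_jF_{j'}G_{jj'}$ is degenerate and
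$$\mathbb E(F_jF_{j'}G_{jj'})^2=\frac{\mathbb E\{F_j^2(1+G_{jj})\}\;\mathbb E\{F_{j'}^2(1+G_{j'j'})\}}{n-1}.$$
Since $|\delta_j^0|\le\min(1,3|G_{jj}|)$, we have $\mathbb E\{(\delta_j^0)^2(1+G_{jj})\}\le12\,\mathbb EG_{jj}^2\lesssim1/n$. Using these second moments, or Hölder's inequality when the exponent exceeds 2, we get
$$\|\delta_j^0G_{jj'}\|_{\max(2,q/2)}\lesssim n^{-1},\qquad\|\delta_j^0\delta_{j'}^0G_{jj'}\|_{\max(2,q/3)}\lesssim n^{-3/2}. \tag{13}$$

For deterministic $c$, separating the diagonal of $G$ gives
$$|u_k^{0\top}Gc|\le X_kZ_k(c)+Y_k(c), \tag{14}$$
where
$$Z_k(c)=\phi_k\sqrt{p_k}\Big(\sum_{j\in\mathbb S_k}c_j^2G_{jj}^2\Big)^{1/2},\qquad Y_k(c)=\phi_k\Big|\sum_{j\in\mathbb S_k}\sum_{j'\ne j}c_{j'}\delta_j^0G_{jj'}\Big|.$$
Lemma 1(ii) gives $\|Z_k(c)\|_q\lesssim|c|/\sqrt n$. By (6) and (13), $\|Y_k(c)\|_{\max(2,q/2)}\lesssim|c|/n$. Hölder's inequality, applied to (14) and to each term of $u_k^{1\top}Gc$, now proves (i).

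*Step III.* We assign each piece of $u_k^\top(I+G)u_l$ to $X_kX_lZ_{kl}$ or to $Y_{kl}$.

(a) The average of $|R_{jj'}|$ over $\mathbb S_k\times\mathbb S_l$ is $|V_{kl}|$ if $k\ne l$. If $k=l$, it is at most $v_k+2/p_k\lesssim v_k$. Since $m_j^\top m_{j'}=R_{jj'}$, it follows that $\|u_k^\top u_l\|_{q/2}\lesssim|\Gamma_{kl}|/n$. This piece goes into $Y_{kl}$.

(b) By the Cauchy–Schwarz inequality,
$$|u_k^{1\top}Gu_l^1|\le X_kX_l\Big\{\frac1{4p_kp_l}\sum_{\nu,\nu'}(c_{k\nu}^\top Gc_{l\nu'})^2\Big\}^{1/2}.$$
The last factor has $L^q$ norm $\lesssim n^{-1/2}$ and goes into $Z_{kl}$.

(c) By (14) and the Cauchy–Schwarz inequality,
$$|u_k^{0\top}Gu_l^1|\le X_kX_l\Big\{\frac1{2p_l}\sum_\nu Z_k(c_{l\nu})^2\Big\}^{1/2}+\frac1{2p_l}\sum_\nu|\chi_{l\nu}|\,Y_k(c_{l\nu}).$$
The square root goes into $Z_{kl}$. Since $1/q+1/\max(2,q/2)\le\min(1,3/q)$, the last sum has $L^{\max(1,q/3)}$ norm $\lesssim n^{-3/2}$ and goes into $Y_{kl}$. The piece $u_k^{1\top}Gu_l^0$ is treated symmetrically.

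(d) In $u_k^{0\top}Gu_l^0$, the sum of the terms with $j\ne j'$ has $L^{\max(2,q/3)}$ norm $\lesssim\phi_k\phi_l\sqrt{p_kp_l}\,n^{-3/2}\lesssim n^{-3/2}$, by (6) and (13). Terms with $j=j'$ occur only if $k=l$. Their sum is at most $\phi_k^2\sum_{j\in\mathbb S_k}|\delta_j^0G_{jj}|$ in modulus, which has $L^{q/2}$ norm $\lesssim1/n=\Gamma_{kk}/n$. Both sums go into $Y_{kl}$.

This proves (ii). ∎

## B PROOF OF PROPOSITION 1

Let $\xi_j'$ be the uncentered column $(\epsilon_{ij})_{i\le n}$ divided by its Euclidean norm. Then $\hat\rho_{11}^{\,\mathrm{unc}}$ is the $U$-statistic of the $p$ i.i.d. vectors $\xi'_j$ with kernel $\xi_1'^\top\xi_2'$. Put
$$\tau_j=\bar\epsilon_j\Big(n^{-1}\sum_i\epsilon_{ij}^2\Big)^{-1/2}.$$
By exchangeability, $\mathbb E\xi_j'=n^{-1/2}(\mathbb E\tau_1)\mathbf 1$. Hence $\mathbb E(\xi_1'^\top\xi_2'\mid\xi_1')=\tau_1\mathbb E\tau_1$.

The mean square $n^{-1}\sum_i\epsilon_{ij}^2$ lies in $[1/4,4]$, and $\mathbb E\epsilon_{11}^3=3/2$. Taylor's formula gives $\mathbb E\tau_1=-3/(4n)+O(n^{-3/2})$. Also $\mathbb E\tau_1^2\le4/n$ and $\mathbb E(\xi_1'^\top\xi_2')^2\le16/n$. The variance formula for $U$-statistics now yields
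$$\mathbb E\hat\rho_{11}^{\,\mathrm{unc}}=(\mathbb E\tau_1)^2\sim\frac9{16n^2},\qquad\mathrm{Var}(\hat\rho_{11}^{\,\mathrm{unc}})=O\Big(\frac1{pn^3}+\frac1{p^2n}\Big)=o(n^{-4}).$$
Thus $n^2\hat\rho_{11}^{\,\mathrm{unc}}\to9/16$ in probability. By (3), $s_{11}^2=2/\{p(p-1)\}$, so the standardized statistic grows like $p/n^{3/2}$. ∎

## C PROOF OF THEOREM 1

Part (iii) and the positivity of $s_a$ are contained in Lemma 2. Step I compares $T_a$ with $L_a=n^{-1/2}\sum_ia^\top\psi_i/s_a$, and Step II treats $L_a$.

**Step I.** Define
$$r_{jj'}^*=(1+\delta_j)(1+\delta_{j'})\,m_j^\top(I+G)m_{j'}.$$
Then $|r_{jj'}^*|\le1$, and $r_{jj'}^*=\hat r_{jj'}$ unless $\min(t_j,t_{j'})<-1/2$. The average of $r^*_{jj'}/\sqrt{v_kv_l}$ over $\mathbb S_k\times\mathbb S_l$ is
$$\Gamma_{kl}^*=(\bar m_k+u_k)^\top(I+G)(\bar m_l+u_l).$$
By (8), $u_k^\top\bar m_l=\Gamma_{kl}\,p_k^{-1}\sum_{j\in\mathbb S_k}\delta_j$. Expanding $\Gamma_{kl}^*$ in (10) therefore gives the exact identity
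$$a^\top(\hat\rho-\rho)=\frac1n\sum_ia^\top\psi_i+I_0+I_1+I_2+I_3+I_4,$$
where
$$\begin{aligned}
I_0&=\mathrm{tr}(NG)-\frac1n\sum_i\epsilon_i^\top N\epsilon_i,&\qquad I_1&=\sum_k\frac{g_k}{p_k}\sum_{j\in\mathbb S_k}(2\delta_j+t_j),\\
I_2&=2\sum_ku_k^\top G\Big(\sum_lB_{kl}\bar m_l\Big),& I_3&=\sum_{k,l}B_{kl}\,u_k^\top(I+G)u_l,\\
I_4&=\sum_{k,l}B_{kl}\Big(\frac{\hat V_{kl}}{\sqrt{v_kv_l}}-\Gamma_{kl}^*\Big).
\end{aligned}$$

Lemmas 1(ii) and 2 give $\|I_0\|_q\lesssim s_a/n$.

Both $|g_k|$ and $|\sum_lB_{kl}\bar m_l|$ are at most $(B\Gamma_aB)_{kk}^{1/2}$. Using $|2\delta_j+t_j|\le Ct_j^2$, Lemma 3(i) and Lemma 2, we get
$$\|I_1\|_{q/2}+\|I_2\|_{q/2}\lesssim\frac1n\sum_k(B\Gamma_aB)_{kk}^{1/2}\le\frac{\sqrt{K_a}\,\|\Gamma_a^{1/2}B\|_F}n\lesssim\frac{s_a\sqrt{K_a}}n.$$

By Lemma 3(ii) and the Cauchy–Schwarz inequality,
$$|I_3|\le\Big(\sum_kX_k^2\Big)\Big(\sum_{k,l}B_{kl}^2Z_{kl}^2\Big)^{1/2}+\sum_{k,l}|B_{kl}|Y_{kl}.$$
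The first factor has $L^{q/2}$ norm $\lesssim K_a/n$, and the second has $L^q$ norm $\lesssim\|B\|_F/\sqrt n$. Apply Hölder's inequality to their product, and Minkowski's inequality in $L^{\max(1,q/3)}$ to the last sum. This gives
$$\|I_3\|_{q/3}\lesssim s_a\big(K_an^{-3/2}+\|\Gamma_a\|_F\,n^{-1}\big).$$
If $q<3$, then $\|\cdot\|_{q/3}$ is only a quasi-norm. We use its quasi-triangle inequality for a bounded number of terms only.

Lemma 1(iii) gives $\|\hat r_{jj'}-r_{jj'}^*\|_2\le4e^{-2c_0n}$. By (A2), $\|I_4\|_2\le4K_a\|B\|_Fe^{-c_0n}$.

Since $K_a\le\|\Gamma_a\|_F^2$, these bounds combine to
$$T_a=L_a+D_a+D_a',\qquad\|D_a\|_{q/3}\lesssim\eta_a+\eta_a^2,\qquad\|D_a'\|_2\le CK_a\sqrt n\,e^{-c_0n}. \tag{15}$$
The last quantity is at most $C'\eta_a^2$. Hence
$$\|T_a-L_a\|_{q/3}\lesssim\eta_a+\eta_a^2\qquad\text{for }2\le q\le6. \tag{16}$$

**Step II.** For (i), take $q=2$ in (16), so that $T_a-L_a\to0$ in probability. The summands of $L_a$ are i.i.d. copies of $W=\epsilon_1^\top N\epsilon_1/s_a$, which has mean 0 and variance 1. By Lindeberg's theorem, it suffices to show that $W^2$ is uniformly integrable as $n$ varies.

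Recall that $\|N\|_F\le Cs_a$. The off-diagonal part of $W$ is bounded in $L^4$, by (6) and $\|\epsilon_{11}\epsilon_{12}\|_4<\infty$. The diagonal part is $\sum_jN_{jj}(\epsilon_{1j}^2-1)/s_a$. Given $\varepsilon>0$, write $\epsilon_{1j}^2-1$ as a bounded centered function of $\epsilon_{1j}$ plus a centered function of $L^2$ norm at most $\varepsilon$. By (5), $W=W'+W''$ with $\|W'\|_4\le C_\varepsilon$ and $\|W''\|_2\le C\varepsilon$, uniformly in $n$. This implies uniform integrability and proves (i).

For (ii), Goldstein (2010) showed that a standardized sum of $n$ i.i.d. copies of $W$ satisfies $d_W(L_a)\le\mathbb E|W|^3/\sqrt n$. By Lemma 1(i) with $q=3$, this is at most $C/\sqrt n\le C\eta_a$. Finally, $d_W(T_a)\le d_W(L_a)+\|T_a-L_a\|_1$, and (16) with $q=3$ completes the proof. ∎

## D PROOF OF THEOREM 2

On each sector, $V$ equals $\beta\beta^\top+\mathrm{diag}(v_k-\beta_k^2)$, with $1/2\le v_k\le1$. Hence $\lambda_{\min}(\Gamma)\ge\lambda_{\min}(V)\ge1/4$. On each sector, $R-I/2$ is obtained by repeating rows and columns of $\beta\beta^\top+\mathrm{diag}(1/2-\beta_k^2)\succeq0$. Hence $\lambda_{\min}(R)\ge1/2$. Entries of $\Gamma$ within a sector lie in $[1/16,1]$, so $\|\Gamma\|_F^2\asymp md^2$, where $m=K/d$. Step I constructs a biased linear combination, and Step II converts its bias into a failure of normality.

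**Step I.** Let $\zeta_k=2$ if $\beta_k=1/4$, and $\zeta_k=-1$ if $\beta_k=1/2$. In every sector, $\sum_k\zeta_k\beta_k=0$ and $\sum_k\zeta_k\beta_k^3=-3d/64$. Define $a$ by
$$a^\top\rho=\frac1d\sum_{\text{sectors}}\ \sum_{k\ne l}\zeta_k\zeta_l\rho_{kl},$$
where the inner sum runs over ordered pairs in the sector.

For bivariate normal data with a fixed correlation $r$, the sample correlation has mean $r+(r^3-r)/(2n)+O(n^{-2})$ (Hotelling, 1953). Only the values $r\in\{1/16,1/8,1/4\}$ occur here, so the error term is uniform. In each sector,
$$\sum_{k\ne l}\zeta_k\zeta_l(\rho_{kl}^3-\rho_{kl})=\Big(\frac{3d}{64}\Big)^2+\sum_k\zeta_k^2(\beta_k^2-\beta_k^6)\ge\Big(\frac{3d}{64}\Big)^2.$$
The $O(n^{-2})$ terms contribute $O(md/n^2)$ in total. Therefore $\mathbb E\,a^\top(\hat\rho-\rho)\ge cmd/n$ for $n\ge n_0$.

By (3), the contribution of one sector to $a^\top\psi_1$ is
$$\frac1d\Big\{\Big(\sum_k\zeta_kz_{1k}\Big)^2-\sum_k\zeta_k^2z_{1k}^2+\sum_k\zeta_k^2\beta_k^2w_{1k}\Big\}.$$
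The Gaussian variable $\sum_k\zeta_kz_{1k}$ has variance $\sum_k\zeta_k^2(v_k-\beta_k^2)\le4d$. The contribution is therefore bounded in $L^2$ by an absolute constant. Different sectors are independent, so $s_a^2\le Cm$. We conclude that
$$d_W(T_a)\ge\mathbb ET_a\ge c'\sqrt{md^2/n}, \tag{17}$$
which proves (i).

**Step II.** If $\|\Gamma\|_F^2=o(n)$, Theorem 1(i) applies to every sequence of vectors $a$. By Pólya's theorem, the double supremum tends to zero.

Conversely, suppose that $md^2\ge\varepsilon n$ along a subsequence, with $\varepsilon\in(0,1]$. We retain $m'$ sectors and $d'$ blocks in each, half of each type.

- If $d^2\ge n$, take $m'=1$ and let $d'$ be the least even integer that is at least $\sqrt n$.
- If $d^2<n$, take $d'=d$ and $m'=\min(m,\lceil n/d^2\rceil)$.

In both cases $\varepsilon n\le m'd'^2\le4n$ for $n\ge4$. Construct $a$ as in Step I from the retained blocks. Then $\eta_a\le2$, so $T_a$ is bounded in $L^2$ by (16) with $q=6$. Convergence to $\mathcal N(0,1)$ would thus force $\mathbb ET_a\to0$. However, (17) gives $\mathbb ET_a\ge c'\sqrt\varepsilon$. This proves (ii). ∎

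## E PROOF OF THEOREM 3

Put $\ell=\log(Kn)$ and assume $c_\gamma<1$. In this proof, $b$ denotes exponents that depend only on $\gamma$. For a family of at most $(Kn)^4$ random variables $U$, write $U\prec x$ if $P(\max|U|\le\ell^bx)\to1$.

Take $q=3\ell$. By the moment assumption, Markov's inequality and a union bound, $\|U\|_{q/3}\lesssim x$ implies $U\prec x$. In the same way, $\mathbb E|U|\le Cne^{-c_0n}$ implies $U\prec n^{-1}$, because $\ell=o(n)$. Write $T_{kl}$ and $L_{kl}$ for $T_a$ and $L_a$ when $a$ is a coordinate vector. From (5), (15) and Lemmas 1 and 2,
$$T_{kl}-L_{kl}\prec n^{-1/2},\qquad L_{kl},\ \frac{\psi_{i,kl}}{s_{kl}},\ \frac{z_{ik}}{\sqrt{v_k}},\ w_{ik}\prec1,\qquad\frac{\hat V_{kl}-V_{kl}}{\sqrt{v_kv_l}}\prec n^{-1/2}. \tag{18}$$

**Step I.** We show that $\hat Q$ is consistent after normalization. Let $y_{ij}^*=(1+\delta_j)(y_{ij}-\bar y_j)$, and define $z_{ik}^*$ and $w_{ik}^*$ from these values. Both $|y_{ij}^*|$ and $|\hat y_{ij}|$ are at most $\sqrt n$, and $y^*_{ij}=\hat y_{ij}$ unless $t_j<-1/2$. By Lemma 1(iii) and (A2),
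$$(\hat z_{ik}-z_{ik}^*)/\sqrt{v_k}\prec n^{-1},\qquad\hat w_{ik}-w_{ik}^*\prec n^{-1}.$$
Hölder's inequality gives $\|w_{ik}^*-w_{ik}\|_{q/2}\lesssim n^{-1/2}$. Also $(z_{ik}^*-z_{ik})/\sqrt{v_k}=u_k^\top(\epsilon_i-\bar\epsilon)-\bar m_k^\top\bar\epsilon$, so Lemma 3(ii) yields
$$\frac1{nv_k}\sum_i(z_{ik}^*-z_{ik})^2\le u_k^\top(I+G)u_k+(\bar m_k^\top\bar\epsilon)^2\prec n^{-1}.$$
In particular, $\hat z_{ik}/\sqrt{v_k}\prec1$. Substituting these bounds and (18) in (3), and using $s_{kl}^2\asymp v_kv_l$, we obtain
$$n^{-1}\sum_i(\hat\psi_{i,kl}-\psi_{i,kl})^2/s_{kl}^2\prec n^{-1}.$$
Apply the Cauchy–Schwarz inequality to pass from $\hat\psi_i$ to $\psi_i$, and apply (5) to the centered products $\psi_{i,kl}\psi_{i,k'l'}-Q_{kl,k'l'}$. This gives
$$\frac{\hat Q_{kl,k'l'}-Q_{kl,k'l'}}{s_{kl}s_{k'l'}}\prec n^{-1/2}. \tag{19}$$

**Step II.** We use three known facts about centered random vectors in $\mathbb R^D$ whose coordinates have unit variance.

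(a) Suppose that $B_n\ge1$, $\mathbb E|U_j|^3\le B_n$, $\mathbb EU_j^4\le B_n^2$ and $\mathbb E\max_jU_j^4\le2B_n^4$. Then the standardized sum of $n$ independent copies of $U$ and its Gaussian counterpart give every rectangle probabilities that differ by at most
$$C\{B_n^2\log^7(Dn)/n\}^{1/6}+C\{B_n^2\log^3(Dn)/\sqrt n\}^{1/3}$$
(Chernozhukov et al., 2017, Proposition 2.1).

(b) If the covariances of two Gaussian vectors differ entrywise by at most $t\in(0,1)$, the distribution functions of their maxima differ by at most $Ct^{1/3}\{1+\log(D/t)\}^{2/3}$ (Chernozhukov et al., 2015, Theorem 2).

(c) The maximum of a Gaussian vector falls in a given interval of length $t$ with probability at most $Ct(1+\sqrt{\log D})$ (Chernozhukov et al., 2015, Theorem 3).

Appending the negatives of the coordinates extends (b) and (c) to maxima of absolute values. Let $F$ and $\hat F$ be the distribution functions of the largest absolute Gaussian coordinate under the correlation matrices of $Q$ and $\hat Q$, respectively.

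By Lemmas 1(i) and 2, fact (a) applies to $(\psi_{i,kl}/s_{kl})$ with $B_n=\ell^b$. Let $\hat T=\max_{k,l}\sqrt n|\hat\rho_{kl}-\rho_{kl}|/\hat s_{kl}$. By (18) and (19), $\hat T-\max_{k,l}|L_{kl}|\prec n^{-1/2}$. Facts (a) and (c) then give
$$\sup_x|P(\hat T\le x)-F(x)|\le\ell^bn^{-1/6}+o(1).$$
By (b) and (19), $\sup_x|\hat F(x)-F(x)|\le\ell^bn^{-1/6}$ with probability tending to one. Choose $c_\gamma<1/(6b)$, so that both bounds vanish. For each small $\varepsilon>0$, $\hat c_\alpha$ then lies between the $(1-\alpha-\varepsilon)$- and $(1-\alpha+\varepsilon)$-quantiles of $F$ with probability tending to one. Since $F$ is continuous, $P(\hat T\le\hat c_\alpha)\to1-\alpha$. ∎

## F PROOFS OF THE COROLLARIES

**Corollary 1.** We first verify (A2) and (A3). The matrix $V$ converges to $\Delta=(\rho_{kl})$, so $\Delta\succeq0$ and $v_k>0$. For fixed $a$, let $H$ be the symmetric matrix with diagonal entries $a_{kk}$ and off-diagonal entries $a_{kl}/2$. Identities (11) and (12) do not use (A2), and passing to the limit in them gives
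$$a^\top\mathcal Qa\le C\|\mathcal L(H)\|_F^2,\qquad\mathcal L(H)=\Delta^{1/2}\{H-\mathrm{diag}(H\Delta)\}\Delta^{1/2}.$$
Since $\mathcal Q$ is positive definite, the linear map $\mathcal L$ on symmetric $K\times K$ matrices is injective, and hence surjective. Thus $\Delta$ is nonsingular. Taking $H$ with a single nonzero entry, at position $(k,k)$, shows that $\rho_{kk}<1$. It follows that $R\succeq\min_k(1-\rho_{kk})I$, and that both $\min_kv_k$ and $\lambda_{\min}(\Gamma)$ are at least $\lambda_{\min}(\Delta)$. Theorem 1(i) and the Cramér–Wold device give the result for $\hat\rho$.

Now let $\mu=0$ and $\tau_j=\bar y_j(n^{-1}\sum_iy_{ij}^2)^{-1/2}$, with $0/0=0$. For $j\ne j'$, the uncentered correlation equals
$$\hat r_{jj'}\{(1-\tau_j^2)(1-\tau_{j'}^2)\}^{1/2}+\tau_j\tau_{j'},$$
which differs from $\hat r_{jj'}$ by at most $2(\tau_j^2+\tau_{j'}^2)$. By Lemma 1(iii), $\mathbb E\tau_j^2\le4/n+e^{-4c_0n}$. Hence $\mathbb E|\hat\rho_{kl}^{\,\mathrm{unc}}-\hat\rho_{kl}|=O(1/n)$, and the two estimators have the same limit law. ∎

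**Corollary 2.** Let $T^{(1)},\dots,T^{(J)}$ be the versions of $T_a$ computed on the subsamples. They are independent and, by Theorem 1(i), asymptotically standard normal. By (16) and the linearity of $L_a$,
$$T_a=J^{-1/2}\sum_{\nu}T^{(\nu)}+o_p(1).$$
The statistic in the corollary is $T_a$ divided by the sample standard deviation of the $T^{(\nu)}$. The continuous mapping theorem gives the $t_{J-1}$ limit. ∎

**Corollary 3.** We have $|r_{jj'}^*-R_{jj'}|\le C(|\delta_j|+|\delta_{j'}|+|m_j^\top Gm_{j'}|)$. Lemma 1 therefore gives $\mathbb E(\hat r_{jj'}-R_{jj'})^2\le C/n$ under (A1) alone.

Apply this bound to subsamples of size $n'=\lfloor n/J_n\rfloor$, which tends to infinity. By Chebyshev's inequality, each subsample correlation lies within $2\sqrt{C/n'}$ of $R_{jj'}$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to do so with probability at most $e^{-J_n/8}\le(pn)^{-3}$. A union bound gives $\max_{j,j'}|\check r_{jj'}-R_{jj'}|<\vartheta_n/2$ with probability tending to one.

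On this event, the criterion is below $\vartheta_n$ for pairs in the same block. It exceeds $\varrho-\vartheta_n\ge\vartheta_n$ for all other pairs. The partition is therefore recovered exactly, and every statistic coincides with its version for the known partition. ∎
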